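\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\BM}{\mathsf{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{When Is the SVD Unnecessary for Private Training\\ with Gradient Random Projection?}
\author{Claude}
\date{Autonomous unpublished manuscript}

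\begin{document}
\maketitle

\begin{abstract}
DP-GRAPE \citep{mulrooney} trains private models with random gradient projections. It dispenses with the SVD because privacy noise flattens the gradient spectrum. We determine when this choice costs samples. Our setting is one $m\times m$ layer with Lipschitz losses and a smooth average loss whose gradient obeys a given spectral decay at every point. We compare optimizers that post-process polynomially many clipped, noisy gradients, either full or randomly projected. At a fixed small stationarity error and fixed privacy level, the existing guarantee for DP-GRAPE needs about $m$ samples. If the singular values decay like $j^{-\beta}$ with $\beta>1/2$, we show that its true requirement is $\tilde\Theta(m^{\max\{1/2,\,3/2-\beta\}})$. The upper bound is for the SGD update with fresh projections and many small steps, and uses no denoising. The lower bound holds for every optimizer that treats the columns of the layer separately, including DP-Adam and DP-GRAPE with Adam. In contrast, a method that extracts singular vectors from the privatized sketch needs only $\Theta(m^{1/2})$ samples, which is optimal in this model. The SVD is therefore unnecessary, up to logarithms, when $\beta\ge1$, and it saves a polynomial factor when $1/2<\beta<1$. These statements follow from bounds for arbitrary decay profiles, which match up to logarithms in sufficiently wide layers.
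\end{abstract}

\section{Introduction}\label{sec:intro}
Differentially private (DP) training clips the gradient of each sample and adds Gaussian noise to the average \citep{abadi}. Storing the sample gradients is expensive. Since the gradient of a weight matrix is often close to low rank, a natural remedy is to keep only a projection of it. In non-private training, GaLore chooses the projection from the singular vectors of the gradient \citep{zhao}.

\citet{mulrooney} observed that a privatized gradient has a nearly flat spectrum, and concluded that these singular vectors are not worth computing. Their algorithm, DP-GRAPE, multiplies each sample gradient by a Gaussian matrix and privatizes the product. For $d$ parameters and $n$ samples they bound the expected squared gradient norm by $\tilde O(\sqrt{d\log(1/\delta)}/(n\varepsilon))$, which is the rate of DP-SGD. That bound makes no use of the spectrum, so it leaves two questions open. Does DP-GRAPE do better when gradients are close to low rank? If it does, can a method that computes singular vectors do better still?

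We answer both questions for a single $m\times m$ layer. Suppose that every gradient of the average loss is within distance $e_j$ of a matrix of rank at most $j$. For a target gradient norm $\alpha$, the answers depend on two numbers:
\begin{equation}\label{eq:kS}
k_\alpha=\min\{k\ge1: e_k\le\alpha\},\qquad S_\alpha=\max_{k_\alpha\le j\le m}\sqrt j\,e_j .
\end{equation}
The first is the rank needed to approximate a gradient to the target accuracy. The second bounds, up to a logarithm, the nuclear norm of the remaining tail. We count samples by $N\asymp n\varepsilon/\sqrt{\log(1/\delta)}$, and we normalize the Lipschitz constant, the smoothness and the initial gap to one. Our contributions are:

\begin{itemize}[leftmargin=*]
\item We prove that every \emph{column-wise} optimizer needs $N=\Omega(S_\alpha\sqrt m/\alpha^2)$ when it is given full or freshly projected private gradients. This holds for convex losses and any number of steps. The class contains DP-GRAPE with SGD or Adam, DP-SGD and DP-Adam. If projections are reused across steps, the bound loses one factor of $1/\alpha$.
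\item We prove that DP-GRAPE adapts to spectral decay without looking at the spectrum. With the SGD update, fresh projections of any rank and $O(m^4/\alpha^5)$ steps, it reaches squared gradient norm $O(\alpha^2)$ with $N=\tilde O((\sqrt{k_\alpha}+S_\alpha)\sqrt m/\alpha^2)$. The previous guarantee was $\tilde O(m/\alpha^2)$.
\item We show that the term $S_\alpha$ is the whole cost of omitting the SVD. A two-sided sketch of rank $2k_\alpha+1$ needs only $N=\tilde O(\sqrt{k_\alpha m}/\alpha^2)$. Up to logarithms, no post-processing of $T$ such private gradients improves on this if $m\gtrsim\alpha^{-2}\log(T/\alpha)$.
\end{itemize}
Table~\ref{tab:main} lists the consequences. For power laws, singular vectors help when the decay is slow, and they stop helping once it is as fast as $1/j$.

\begin{table}[t]
\caption{\small Growth of the required sample size with the width $m$, up to logarithms, at a fixed small error and with polynomially many steps. The last two columns are tight in the model of Section~\ref{sec:background}. See Corollary~\ref{cor:main}.}
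\label{tab:main}
\centering\small
\begin{tabular}{l|ccc}
\toprule
Gradient spectrum & \citet{mulrooney} & DP-GRAPE & Best optimizer\\
\midrule
Decay $j^{-\beta}$, $\beta\ge1$ & $m$ & $m^{1/2}$ & $m^{1/2}$\\
Decay $j^{-\beta}$, $1/2<\beta<1$ & $m$ & $m^{3/2-\beta}$ & $m^{1/2}$\\
Rank one plus a small residual & $m$ & $m$ & $m^{1/2}$\\
Unrestricted & $m$ & $m$ & $m$\\
\bottomrule
\end{tabular}
\end{table}

For general smooth losses, variance reduction and warm starts improve the dependence on $\alpha$, but the sample size still grows at least like $\sqrt d=m$ \citep{arora,lowy}. Noisy gradient methods are known to avoid this growth when the gradients lie near a \emph{fixed} subspace \citep{song,li}, or when the Hessian has small trace or effective rank \citep{ma,zhang}. Our assumption implies neither condition. The singular vectors may move with the weights, and the trace of the Hessian may be of order $d$. Sparse gradients with a moving support are treated by \citet{ghazi}, whose algorithms use the sparsity explicitly.

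The closest work studies spectral post-processing of private gradients. \citet{dadsetan} shrink singular values and report faster training. \citet{shanmugam} orthogonalize the gradient and give a condition for recovering its leading direction in one step. \citet{kim} and \citet{gaponov} prove convergence bounds for private versions of Muon. Without privacy, \citet{tao} separate Muon from SGD under a matrix-valued noise bound. We know of no earlier lower bound in private optimization that separates spectral methods from all column-wise ones, and of no earlier analysis showing that DP-GRAPE benefits from the decay of the singular values. The tools that we borrow are credited in Sections~\ref{sec:method} and~\ref{sec:theory}.

\section{Background}\label{sec:background}
\paragraph{Notations \& Definitions}
The weights form a matrix $W\in\R^{m\times m}$, so $d=m^2$. The objective is $F(W)=\frac1n\sum_{i=1}^n f(W;\xi_i)$, with $n$ even. We write $\norm\cdot$, $\norm\cdot_{\rm op}$ and $\norm\cdot_*$ for the Frobenius, operator and nuclear norms, and set $\norm X_{L^2}=(\E\norm X^2)^{1/2}$. Clipping is the map $\clip(G,C)=G\min\{1,C/\norm G\}$. A \emph{Gaussian projection of rank $r$} is an $m\times r$ matrix with independent $\mathcal N(0,1/r)$ entries. The symbol $\lesssim$ hides universal constants, and tildes hide powers of $\log(m/\alpha)$. The \emph{error} of an output $\hat W$ is $\E\norm{\nabla F(\hat W)}^2$. Throughout, $0<\alpha\le1/8$.

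\begin{assumption}[Regularity]\label{as:reg}
Each loss is differentiable with $\norm{\nabla f(W;\xi_i)}\le1$. The map $\nabla F$ is $1$-Lipschitz, and $F(0)-\inf F\le1$.
\end{assumption}

\begin{assumption}[Spectral Profile]\label{as:profile}
For given numbers $e_1\ge\dots\ge e_m=0$, every $W$ and every $j$, the matrix $\nabla F(W)$ is within Frobenius distance $e_j$ of a matrix of rank at most $j$.
\end{assumption}

An \emph{instance} is a loss and a dataset that satisfy both assumptions. The profile is fixed, and $k_\alpha$ and $S_\alpha$ are given by \eqref{eq:kS}.

\paragraph{Private Optimization with Gradient Projection}
A \emph{method with budget $N$} accesses the data through $T$ releases. At step $t=0,\dots,T-1$ it chooses $W_t$ from the earlier releases and its own randomness, and then observes
\begin{equation}\label{eq:release}
\tilde R_t=\frac1B\sum_{i\in I_t}\clip\big(P_t^\top\nabla f(W_t;\xi_i),C_t\big)+\frac{C_t}{\mu_t}Z_t,
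\qquad\text{where}\quad\sum_t\mu_t^2\le N^2 .
\end{equation}
Here $I_t$ is a uniformly random batch of size $B$, and $Z_t$ has independent standard Gaussian entries. The matrix $P_t$ is either the identity or a Gaussian projection, and the method sees it. The triple $(I_t,P_t,Z_t)$ has independent components and is \emph{fresh}, meaning independent of $W_t$ and of the past. The thresholds $C_t>0$, the levels $\mu_t>0$ and the type and rank of each $P_t$ follow an arbitrary schedule fixed in advance. The output is any function of what the method has seen.

This model contains DP-SGD, DP-Adam, DP-GRAPE with a new seed at each step, and the na\"ive DP-GaLore of \citet{mulrooney}. It also contains every spectral denoiser applied after privatization.

\paragraph{Differential Privacy}
With $B=n$, replacing one sample moves the mean in \eqref{eq:release} by at most $2C_t/n$. The releases together are therefore $(2N^2/n^2)$-zCDP \citep{bun}. For $\varepsilon\le2\log(1/\delta)$, this implies $(\varepsilon,\delta)$-DP when
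\[
N=\frac{n\varepsilon}{4\sqrt{\log(1/\delta)}} .
\]
The minibatch calibration in the analysis of \citet{mulrooney} corresponds to twice this value of $N$. We state all results in terms of $N$, which acts as the sample size.

\section{Methodology}\label{sec:method}
\subsection{Column-Wise Optimizers}
With the SGD update, DP-GRAPE starts from $W_0=0$, sets $W_{t+1}=W_t-\eta P_t\tilde R_t$, and returns a uniformly random one of $W_0,\dots,W_{T-1}$. The Adam version replaces $\tilde R_t$ by an entrywise ratio of moment estimates. In both versions, the update of one column never reads another column of a release.

We call a method \emph{column-wise} if, for each $c$, column $c$ of its output is a function of column $c$ of the releases, the projections, the batches and the method's own coins. The function is arbitrary and may depend on $c$. This allows momentum, weight decay, sign updates, filtering over time and averaging of iterates. We place no further restriction on the query points $W_t$.

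\subsection{A Two-Sided Algorithm}
Algorithm~\ref{alg:two} is our point of comparison. It takes the right singular vectors of a DP-GRAPE release, and then measures the gradient along them. This is the randomized range finder \citep{halko}, whose private form goes back to \citet{hardt}. Related two-sided gradient compression appears in \citet{vogels} and \citet{yu}. We claim no novelty for the design.

\begin{algorithm}[h]
\caption{Two-sided private projection}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE Rank $r$, threshold $C$, number of rounds $T_0$, budget $N$
\STATE $W_0\gets0$, \ $\mu\gets N/\sqrt{2T_0}$
\FOR{$t=0,\dots,T_0-1$}
\STATE Draw a Gaussian projection $P$ of rank $r$ and standard Gaussian matrices $Z,Z'$
\STATE $\tilde R\gets\frac1n\sum_i\clip(P^\top\nabla f(W_t;\xi_i),C)+(C/\mu)Z$
\STATE $Q\gets$ the right singular vectors of $\tilde R$ with nonzero singular values
\STATE $\tilde Y\gets\big(\frac1n\sum_i\clip(\nabla f(W_t;\xi_i),1)+Z'/\mu\big)Q$
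\STATE $W_{t+1}\gets W_t-\tilde YQ^\top$
\ENDFOR
\STATE Return a uniformly random one of $W_0,\dots,W_{T_0-1}$
\end{algorithmic}
\end{algorithm}

\subsection{Memory Requirements}
Line 6 post-processes a release with $P_t=I$, so Algorithm~\ref{alg:two} is a method with budget $N$. That release never has to be stored. Each clipped gradient can be multiplied by $Q$ as soon as it is formed, and $Z'Q$ can be sampled directly. The algorithm thus keeps at most $rm$ numbers per sample being processed, as DP-GRAPE does at rank $r$. Besides the weights, it keeps $O(rm)$ further numbers.

\section{Analyzing the Privacy-Utility Tradeoff}\label{sec:theory}
\begin{theorem}[Informal]\label{th:informal}
Fix any profile. Under Assumptions~\ref{as:reg} and~\ref{as:profile}, the following hold with a universal constant $c>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $m\ge81$. Every column-wise method with $N\le cS_\alpha\sqrt m/\alpha^2$ has error at least $2\alpha^2$ on some convex instance.
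\item DP-GRAPE with the SGD update, fresh projections of any rank, any batch size and $O(m^4/\alpha^5)$ steps has error $O(\alpha^2)$ with $N=\tilde O\big((\sqrt{k_\alpha}+S_\alpha)\sqrt m/\alpha^2\big)$.
\item Algorithm~\ref{alg:two} with rank $2k_\alpha+1$ and $O(\alpha^{-2})$ rounds has error $O(\alpha^2)$ with $N=\tilde O(\sqrt{k_\alpha m}/\alpha^2)$.
\item Let $m\ge c^{-1}\alpha^{-2}\log(T/\alpha)$. Every $T$-step method with $N\le c\sqrt{k_\alpha m}/\alpha^2$ has error $\Omega(\alpha^2)$ on some instance.
\end{enumerate}
\end{theorem}

The formal versions are Theorems~\ref{th:col}, \ref{th:grape}, \ref{th:two} and~\ref{th:all}. Under the width condition of (iv), parts (i) and (iv) together match (ii), and part (iv) matches (iii). The match is up to logarithms in $N$ and constants in the error.

\begin{remark}
The hyperparameters in (ii) do not depend on the profile. Up to logarithms, no choice of rank, clipping schedule or column-wise update improves on them in worst-case sample size. The number of steps is larger than in \citet{mulrooney}, and we do not claim that it is optimal.
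\end{remark}

\begin{remark}
The experiments of \citet{mulrooney} keep each projection for many steps. Part (i) extends to this case with $1/\alpha$ in place of $1/\alpha^2$, so the separation in $m$ is unchanged. Their formal analysis treats a flattened variant of the algorithm and assumes bounded suboptimality along the trajectory. We treat the matrix version and bound only the initial gap.
\end{remark}

It may be surprising that a tail of norm below $\alpha$ matters at all. The example behind (i) is a smoothed version of $(a\norm W-3\alpha\ip AW+17\alpha^2)_+$, where $A$ is a hidden rank-one matrix and $a\le\alpha$. Its gradient is always within $a$ of rank one. It remains large, however, until $W$ has correlation about $a/\alpha$ with $A$. A column-wise method must find this correlation in each column separately. Algorithm~\ref{alg:two} pools the evidence from all columns.

The main difficulty is in (ii). Over a horizon $\tau=\eta T$, DP-GRAPE behaves like a diffusion, and its noise raises the loss at a rate proportional to the Laplacian of $F$. The usual bound on this Laplacian is $m^2$, and our assumptions permit that value. We split $\nabla F$ into a head of rank $2k_\alpha$ and a tail. The head has divergence $O(k_\alpha m)$ at almost every point, by a theorem of \citet{flanders}. For the tail we reverse time, following the forward--backward martingale decomposition of \citet{lyons}. Seen backwards, a Brownian motion drifts toward its starting point. The accumulated effect of the noise then reduces to inner products between the tail and the \emph{total} noise so far, which the nuclear norm controls. This effect grows like $\sqrt\tau$ rather than $\tau$, and that is what makes (ii) match (i).

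Part (iv) uses a chain of hidden directions in the manner of \citet{carmon} and \citet{arjevani}. We charge information for each direction, as \citet{menart} do for convex losses. The chain is built so that its gradient is close to rank one at every point.

\section{Examples}\label{sec:examples}
Singular values of order $j^{-\beta}$ with $\beta>1/2$ correspond to the profile $e_j=j^{1/2-\beta}$. Fix a target error $\gamma^2$. Let $N_{\rm all}$ be the infimum of the budgets with which some method with $T\le m^5$ achieves this error on all instances. Define $N_{\rm col}$ in the same way for column-wise methods. Any larger fixed power of $m$ may replace $m^5$.

\begin{corollary}\label{cor:main}
There is a universal $c>0$ such that the following hold for fixed $0<\gamma\le c$ as $m\to\infty$. Profiles are specified for $j<m$, and implied constants may depend on $\gamma$ and $\beta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
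\item If $e_j=j^{1/2-\beta}$ with $\beta>1/2$, then $N_{\rm col}=\tilde\Theta(m^{\max\{1/2,\,3/2-\beta\}})$ and $N_{\rm all}=\Theta(m^{1/2})$.
\item If $e_j=c\gamma$, then $N_{\rm col}=\tilde\Theta(m)$ and $N_{\rm all}=\Theta(m^{1/2})$.
\item If $e_j=1$, then $N_{\rm col}$ and $N_{\rm all}$ are both $\Theta(m)$.
\end{enumerate}
In each case DP-GRAPE with the SGD update attains the bound on $N_{\rm col}$.
\end{corollary}
\begin{proof}
For a large universal constant $c'$, apply the upper bounds with $\alpha=\gamma/c'$ and the lower bounds with $\alpha=c'\gamma$. Take $c=1/(8c')$. The width conditions hold for large $m$, and the following values hold for both choices of $\alpha$. In (a), $k_\alpha=\lceil\alpha^{-2/(2\beta-1)}\rceil$ does not depend on $m$. Also $S_\alpha=(m-1)^{1-\beta}$ if $\beta<1$, and $S_\alpha\le1$ otherwise. In (b), $k_\alpha=1$ and $S_\alpha=c\gamma\sqrt{m-1}$. In (c), $k_\alpha=m$ and $S_\alpha=0$.
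\end{proof}

The critical exponent $\beta=1$ arises directly from the architecture. If the layer multiplies at most $q$ vectors per sample, then each sample gradient has rank at most $q$. Hence $\norm{\nabla F}_*\le\sqrt q$, and Assumption~\ref{as:profile} holds with $e_j=\sqrt{q/j}$ for $j<m$. Theorem~\ref{th:grape} then shows that $N=\tilde O(\sqrt{qm}/\alpha^3)$ suffices under Assumption~\ref{as:reg} alone. For fixed $q$, this is of order $d^{1/4}$ rather than $d^{1/2}$.

\section{Conclusion}
For one wide layer, we have determined up to logarithms how far spectral decay improves the sample complexity of DP-GRAPE. Random projection exploits fast decay as well as any post-processing of the same releases. Under slow decay, every column-wise optimizer loses a polynomial factor in the width, and the SVD of a small sketch recovers it.

Our lower bounds concern the releases \eqref{eq:release}. They do not cover all private algorithms, and in particular they exclude methods that clip differences of gradients. All bounds are worst-case, and we have not measured which profile describes trained networks. It remains open whether Theorem~\ref{th:grape} holds with only $\tilde O(m/(r\alpha^2))$ steps.

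\appendix

\section{Notations and Lemmas}\label{app:lemmas}
Both upper bounds use the threshold $C_{r,\alpha}=1+\sqrt{8\log(1/\alpha)/r}$.

\begin{lemma}\label{lem:gauss}
A Gaussian projection $P$ of rank $r$ satisfies $\E PP^\top=I$ and $\E(PP^\top)^2=(1+\frac{m+1}r)I$. If $\norm G\le1$, then $\E(\norm{P^\top G}-C_{r,\alpha})_+^2\le2\alpha^4/r$.
\end{lemma}
\begin{proof}
The two identities are the first moments of a Wishart matrix. The variable $\norm{P^\top G}$ has mean at most $1$ and is an $r^{-1/2}$-Lipschitz function of a standard Gaussian matrix. Gaussian concentration gives $\Pp(\norm{P^\top G}>C_{r,\alpha}+t)\le\alpha^4e^{-rt^2/2}$ for $t\ge0$. Integrate this against $2t\,dt$.
\end{proof}

\begin{lemma}\label{lem:kl}
Let $(\mathcal F_t)$ be a filtration and let $\omega$ be $\mathcal F_0$-measurable. Let $Y_t=A_t+\sigma_tZ_t$ for finitely many $t\ge0$. Suppose that $A_t$ is $\mathcal F_t$-measurable, and that $Z_t$ is standard Gaussian, independent of $\mathcal F_t$ and $\mathcal F_{t+1}$-measurable. Let $\Pp$ be the law of $(\omega,Y)$. Let $\Qq$ be its law when each $A_t$ is replaced by a given function $a_t(\omega,Y_{<t})$. Then
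\[
\KL(\Pp\|\Qq)\le\sum_t\frac{\E\norm{A_t-a_t(\omega,Y_{<t})}^2}{2\sigma_t^2},
\]
where the expectation refers to the original process.
\end{lemma}
\begin{proof}
Given $(\omega,Y_{<t})$, the law of $Y_t$ is a mixture of the Gaussians $\mathcal N(A_t,\sigma_t^2I)$. Apply the chain rule and the convexity of relative entropy.
\end{proof}

We use this lemma together with the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_\Pp\phi\le\KL(\Pp\|\Qq)+\log\E_\Qq e^\phi .
\end{equation}
We also use two standard facts about a uniform unit vector $u\in\R^p$. For fixed $\norm z\le1$ and $t\ge0$,
\begin{equation}\label{eq:sphere}
\Pp(\ip uz>t)\le e^{-pt^2/2},\qquad \E e^{p\ip uz^2/4}\le\sqrt2 .
\end{equation}
Both hold because $\sqrt p\ip uz$ is symmetric and its even moments are at most those of a standard Gaussian.

\paragraph{The datasets for the lower bounds.}
Fix a matrix $E$ with $\norm E=1/2$ whose last six columns are orthogonal and of equal length, and whose other columns vanish. Let $F$ be a function that does not depend on the last six columns. The \emph{dataset of $F$} consists of $n/2$ samples with loss $F(W)+\ip EW$ and $n/2$ samples with loss $F(W)-\ip EW$. Any hidden parameters of $F$ are part of the samples. The average loss is $F$, and the losses are $1$-Lipschitz if $\norm{\nabla F}\le1/2$. The next lemma shows that a small clipping threshold cannot amplify the signal on such a dataset.

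\begin{lemma}\label{lem:decoy}
Let $G$ and $G'$ vanish on the last six columns. Let $P$ be the identity or a Gaussian projection of any rank. For either sign and any $C>0$,
\[
\E\norm{\clip(P^\top(G\pm E),C)-\clip(P^\top(G'\pm E),C)}^2\le16C^2\norm{G-G'}^2 .
\]
By convexity, the same bound holds for averages over a batch.
\end{lemma}
\begin{proof}
The local Lipschitz constant of $\clip(\cdot,C)$ at $X$ is at most $C/\norm X$. Every point on the segment between the two arguments has norm at least $\norm{P^\top E}$. The difference is therefore at most $C\norm{P^\top(G-G')}/\norm{P^\top E}$. This settles the case $P=I$.

For Gaussian $P$, the variable $\norm{P^\top(G-G')}^2$ is a weighted sum of squared Gaussians, so its second moment is at most $3\norm{G-G'}^4$. With $p=6r$, the variable $4p\norm{P^\top E}^2$ is chi-squared with $p$ degrees of freedom. Hence $\E\norm{P^\top E}^{-4}=16p^2/((p-2)(p-4))\le72$. The Cauchy--Schwarz inequality and $\sqrt{216}<16$ finish the proof.
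\end{proof}

\section{The Lower Bound for Column-Wise Optimizers}\label{app:col}
\begin{theorem}[Formal version of Theorem~\ref{th:informal}(i)]\label{th:col}
Let $m\ge81$ and $c=1/1300$. For every profile and every column-wise method with $N\le cS_\alpha\sqrt m/\alpha^2$, there is an instance with convex, $1$-smooth losses on which the error is at least $2\alpha^2$.

Suppose instead that $(P_t)$ is an arbitrary sequence of matrices independent of the data and the noise, which may repeat and may be known in advance. Then the same conclusion holds for $N\le cS_\alpha\sqrt m/\alpha$.
\end{theorem}
\begin{proof}
\textbf{Parameters.} If $S_\alpha\ge9\alpha$, let $j$ attain the maximum in \eqref{eq:kS}, and set $a=e_j$ and $q=\min\{j,m-6\}$. Otherwise set $a=\alpha$ and $q=1$. In both cases
\begin{equation}\label{eq:aq}
9\alpha/\sqrt m\le a\le\alpha,\qquad a\sqrt q\ge S_\alpha/9,\qquad a\le e_i\ \text{ for all }1\le i<q .
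\end{equation}

\textbf{The instance.} Let $u\in\R^m$ be a uniform unit vector, and let $A=u\mathbf 1^\top/\sqrt q\in\R^{m\times q}$. Write $Y$ for the first $q$ columns of $W$, and define
\[
\varphi(Y)=\big(a\norm Y-3\alpha\ip AY+17\alpha^2\big)_+,\qquad
F(W)=\min_X\Big\{\varphi(X)+\tfrac12\norm{X-Y}^2\Big\}.
\]
The function $\varphi$ is convex and $4\alpha$-Lipschitz. Its Moreau envelope $F$ is convex and $1$-smooth, and satisfies $0\le F\le\varphi$. In particular $F(0)-\inf F\le17\alpha^2\le1$. The gradient $g$ of $F$ with respect to $Y$ satisfies $g\in\partial\varphi(Y-g)$. Thus
\[
g=t(aX-3\alpha A)\quad\text{for some }t\in[0,1]\text{ and }\norm X\le1 .
\]
This matrix has norm at most $4\alpha\le1/2$ and rank at most $q$, and it is within $a$ of rank one. By \eqref{eq:aq}, the dataset of $F$ is an instance.

Suppose that $3\alpha\ip AY\le a\norm Y$. Then $\varphi(Y-g)\ge17\alpha^2-16\alpha^2>0$, so we may take $t=1$, and $\norm g\ge2\alpha$. Let $\hat W_i$ be column $i$ of the output, and put $\theta_i=\ip u{\hat W_i}/\norm{\hat W_i}$, with $\theta_i=0$ for a zero column. By Cauchy--Schwarz, the first $q$ columns $\hat Y$ of the output satisfy $\ip A{\hat Y}\le\norm{\hat Y}(\frac1q\sum_{i\le q}\theta_i^2)^{1/2}$. Therefore
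\begin{equation}\label{eq:success}
\norm{\nabla F(\hat W)}<2\alpha\quad\Longrightarrow\quad\frac1q\sum_{i\le q}\theta_i^2>\frac{a^2}{9\alpha^2}.
\end{equation}

\textbf{Information in one column.} Let $\omega$ consist of $u$, the projections, the batches and the coins of the method. Let $\Pp_i$ be the joint law of $\omega$ and column $i$ of all releases. Let $\Qq_i$ be the same law with that column replaced by pure noise. Put $\mathcal I=\sum_{i\le q}\KL(\Pp_i\|\Qq_i)$. If $\bar R_t$ denotes the first $q$ columns of the clipped average in \eqref{eq:release}, then Lemma~\ref{lem:kl} gives
\[
\mathcal I\le\sum_t\frac{\mu_t^2}{2C_t^2}\,\E\norm{\bar R_t}^2 .
\]
We always have $\norm{\bar R_t}\le C_t$, so $\mathcal I\le N^2/2$ for arbitrary projections. For fresh projections, condition on $u$ and $W_t$ and apply Lemma~\ref{lem:decoy} with $G'=0$. This gives $\E\norm{\bar R_t}^2\le16C_t^2(4\alpha)^2$, and so $\mathcal I\le128\alpha^2N^2$. Under either hypothesis of the theorem, \eqref{eq:aq} now yields
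\[
\mathcal I\le\frac{a^2mq}{144\alpha^2}.
\]

\textbf{Conclusion.} Since the method is column-wise, $\hat W_i$ is independent of $u$ under $\Qq_i$. Apply \eqref{eq:dv} with $\phi=m\theta_i^2/4$, and use \eqref{eq:sphere}. This gives $\E\theta_i^2\le(4\KL(\Pp_i\|\Qq_i)+2)/m$. By \eqref{eq:success} and Markov's inequality,
\[
\Pp\big(\norm{\nabla F(\hat W)}<2\alpha\big)\le\frac{9\alpha^2}{a^2}\Big(\frac{4\mathcal I}{mq}+\frac2m\Big)\le\frac14+\frac{18}{81}<\frac12 .
\]
The error averaged over $u$ is at least $2\alpha^2$, so the same is true for some fixed $u$.
\end{proof}

\section{Convergence Analysis of DP-GRAPE}\label{app:grape}
Throughout this section, $k=k_\alpha$ and $\nu=S_\alpha\log_2(4m)$. We first split the gradient, then analyze a diffusion, and finally couple DP-GRAPE to that diffusion.

\begin{lemma}[Head and Tail]\label{lem:split}
For every instance, $\nabla F=H+V$ with bounded Lipschitz maps $H$ and $V$ such that
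\[
\dv H\le4km\ \text{ almost everywhere},\qquad\norm V\le\sqrt2\,\alpha,\qquad\norm V_*\le\nu .
\]
\end{lemma}
\begin{proof}
Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $\nabla F(W)$, padded with zeros, and let $\theta=e_k/\sqrt k$. Define $H(W)$ by replacing each $\varsigma_j$ with $(\varsigma_j-\theta)_+$. This operation is the proximal map of $\theta\norm\cdot_*$ \citep{cai}, so $H$ is $1$-Lipschitz. Since $k\varsigma_{2k}^2\le\sum_{j>k}\varsigma_j^2\le e_k^2$, the rank of $H(W)$ is at most $2k$.

Let $DH$ be the Jacobian at a point where $H$ is differentiable. Each matrix in its range is a limit of difference quotients of $H$, and so has rank at most $4k$. A linear space of real $m\times m$ matrices of rank at most $p$ has dimension at most $pm$ \citep{flanders}. Thus $DH$ has rank at most $4km$ and operator norm at most $1$. Its trace is at most $4km$.

The singular values of $V=\nabla F-H$ are $\min\{\varsigma_j,\theta\}$. Hence $\norm V^2\le k\theta^2+e_k^2\le2\alpha^2$. For $k\le j<m$, Cauchy--Schwarz gives $\sum_{j<i\le2j}\varsigma_i\le\sqrt j\,e_j\le S_\alpha$. Summing over $j=k,2k,4k,\dots$, we obtain $\norm V_*\le k\theta+S_\alpha\lceil\log_2m\rceil\le\nu$.
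\end{proof}

Let $\BM$ be a standard Brownian motion in $\R^{m\times m}$ with respect to some filtration, and let $s>0$. The next two lemmas concern a process
\begin{equation}\label{eq:diff}
X_u=\int_0^ub_w\,dw+s\BM_u,\qquad0\le u\le\tau .
\end{equation}
The drift $b$ is adapted, has finite moments of all orders, and is constant on each interval $[j\tau/J,(j+1)\tau/J)$ for some integer $J$. For a process $y$, write $[y]=(\frac1\tau\int_0^\tau\E\norm{y_u}^2du)^{1/2}$.

\begin{lemma}[Time Reversal]\label{lem:reverse}
Let $V:\R^{m\times m}\to\R^{m\times m}$ be smooth with bounded derivatives. Suppose that $\norm V\le v$ and $\norm V_*\le\nu$ everywhere. Then
\[
s^2\int_0^\tau\E\dv V(X_u)\,du\le4v\tau[b]+4\nu s\sqrt{m\tau}.
\]
\end{lemma}
\begin{proof}
Let $M$ be a multiple of $J$. Put $h=\tau/M$, $Y_i=X_{ih}$ and $\Delta_i=Y_i-Y_{i-1}$. Given the past, $\Delta_i$ is Gaussian with mean $hb_{(i-1)h}$ and covariance $s^2hI$. Taylor's theorem gives
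\[
\E\ip{V(Y_i)-V(Y_{i-1})}{\Delta_i}=s^2h\,\E\dv V(Y_{i-1})+O(h^{3/2}),
\]
uniformly in $i$. As $M\to\infty$, the sum over $i=1,\dots,M$ converges to the left side of the claim. We write this sum as $\E(\Sigma_1+\Sigma_2+\Sigma_3)$, where
\[
\Sigma_1=-\sum_i\ip{V(Y_{i-1})}{\Delta_i},\qquad
\Sigma_2=\sum_i\ip{V(Y_i)}{\Delta_i-Y_i/i},\qquad
\Sigma_3=\sum_i\frac{\ip{V(Y_i)}{Y_i}}i .
\]

For $\Sigma_1$, the noise in $\Delta_i$ is independent of $Y_{i-1}$. Hence $\E\Sigma_1\le v\int_0^\tau\E\norm{b_u}\,du\le v\tau[b]$.

For $\Sigma_2$, let $\Pp$ be the law of $(Y_i)$, and let $\Qq$ be its law when $b=0$. Lemma~\ref{lem:kl}, applied to the increments, gives $\KL(\Pp\|\Qq)\le\tau[b]^2/(2s^2)$. Under $\Qq$, the sequence $(Y_i)$ is a Gaussian random walk. Given $Y_i,\dots,Y_M$, the variable $\Delta_i-Y_i/i$ is then a centered Gaussian with covariance $s^2h(1-1/i)I$. The terms of $\Sigma_2$ with index above $i$ are functions of $Y_i,\dots,Y_M$. Integrating out the terms in the order $i=1,\dots,M$ therefore gives
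\[
\E_\Qq e^{\theta\Sigma_2}\le e^{\theta^2v^2s^2\tau/2}\quad\text{for all }\theta>0 .
\]
Apply \eqref{eq:dv} with $\phi=\theta\Sigma_2$ and optimize over $\theta$. The result is $\E\Sigma_2\le vs\sqrt{2\tau\KL(\Pp\|\Qq)}\le v\tau[b]$.

For $\Sigma_3$, we use \eqref{eq:diff}, the duality of the nuclear and operator norms, and the standard bound $\E\norm{\BM_u}_{\rm op}\le2\sqrt{mu}$. They give
\[
\E\ip{V(Y_i)}{Y_i}\le v\int_0^{ih}\E\norm{b_u}\,du+2\nu s\sqrt{mih}\le\sqrt{ih}\,\big(v\sqrt\tau\,[b]+2\nu s\sqrt m\big).
\]
Since $\sum_{i\le M}\sqrt{ih}/i\le2\sqrt\tau$, we get $\E\Sigma_3\le2v\tau[b]+4\nu s\sqrt{m\tau}$. Adding the three bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:diffusion}
Let $\tau=\alpha^{-2}$ and $s\sqrt m\,(\sqrt k+\nu)\le\alpha$. For every instance, $[\nabla F(X)]\lesssim\alpha+[b+\nabla F(X)]$.
\end{lemma}
\begin{proof}
Write $g=[\nabla F(X)]$ and $\zeta=[b+\nabla F(X)]$, so that $[b]\le g+\zeta$. Suppose first that $F$, $H$ and $V$ are smooth with bounded derivatives. It\^o's formula gives
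\[
-1\le\E F(X_\tau)-F(0)=\int_0^\tau\E\ip{\nabla F(X_u)}{b_u}\,du+\frac{s^2}2\int_0^\tau\E(\dv H+\dv V)(X_u)\,du .
\]
The first integral is at most $\tau(-g^2+g\zeta)$. Divide by $\tau$ and apply Lemmas~\ref{lem:split} and~\ref{lem:reverse}:
\begin{align*}
g^2&\le\frac1\tau+g\zeta+2s^2km+2\sqrt2\,\alpha(g+\zeta)+2\nu s\sqrt{m/\tau}\\
&\le5\alpha^2+g\zeta+2\sqrt2\,\alpha(g+\zeta).
\end{align*}
This implies $g\lesssim\alpha+\zeta$.

In general, convolve $F$, $H$ and $V$ with $\mathcal N(0,\epsilon^2I)$. The three bounds of Lemma~\ref{lem:split} are preserved, because norms are convex and the divergence of a Lipschitz map commutes with convolution. The gradient changes by at most $\epsilon m$, and the initial gap grows by at most $\epsilon m$. Apply the argument above to the same process $X$, and let $\epsilon\to0$.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{th:informal}(ii)]\label{th:grape}
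Run DP-GRAPE with the SGD update, fresh projections of any rank $r\ge1$ and any batch size. Set
\[
T=\lceil m\alpha^{-3}\rceil\lceil m^3\alpha^{-2}\rceil,\qquad\eta=\frac1{\alpha^2T},\qquad C_t=C_{r,\alpha},\qquad\mu_t=\frac N{\sqrt T}.
\]
Its error is $O(\alpha^2)$ on every instance, with a universal constant, provided that
\[
N\ge C_{r,\alpha}\,\frac{\sqrt m}{\alpha^2}\Big(\sqrt{k_\alpha}+S_\alpha\log_2(4m)\Big).
\]
\end{theorem}
\begin{proof}
Put $\tau=\alpha^{-2}$ and $s=C_{r,\alpha}/(\alpha N)$. The hypothesis on $N$ is the hypothesis of Lemma~\ref{lem:diffusion}, and it implies $s^2m\le\alpha^2$. Split the steps into $J=\lceil m\alpha^{-3}\rceil$ blocks of length $L=\lceil m^3\alpha^{-2}\rceil$, indexed from $0$. Let $h=\eta L=\tau/J$, so that $\alpha/(2m)\le h\le\alpha/m$.

\textbf{One step.} The update reads
\[
W_{t+1}=W_t-\eta U_t-s\sqrt\eta\,P_tZ_t,\qquad
U_t=\frac1B\sum_{i\in I_t}P_t\clip\big(P_t^\top\nabla f(W_t;\xi_i),C_{r,\alpha}\big).
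\]
Clipping multiplies by a scalar in $[0,1]$, so Lemma~\ref{lem:gauss} gives $\E\norm{U_t}^2\le3m$. For $\norm A=1$ and $\norm G\le1$, the same lemma and Cauchy--Schwarz give
\[
\big|\E\ip{P^\top A}{\clip(P^\top G,C_{r,\alpha})-P^\top G}\big|\le\sqrt2\,\alpha^2 .
\]
Thus the mean of $U_t$ given the past is within $\sqrt2\,\alpha^2$ of $\nabla F(W_t)$.

\textbf{One block.} Since $\E\norm{P_tZ_t}^2=m^2$, for $jL\le t\le(j+1)L$ we have
\begin{equation}\label{eq:move}
\norm{W_t-W_{jL}}_{L^2}\le h\sqrt{3m}+sm\sqrt h\lesssim\alpha .
\end{equation}
Let $\bar U_j$ be the average of $U_t$ over block $j$. Its martingale part has $L^2$ norm at most $\sqrt{3m/L}\lesssim\alpha$. Together with the bias bound, \eqref{eq:move} and smoothness, this gives
\begin{equation}\label{eq:drift}
\norm{\bar U_j-\nabla F(W_{jL})}_{L^2}\lesssim\alpha .
\end{equation}

Define $\Xi_j=-s\sqrt\eta\sum_tP_tZ_t$ and $\Lambda_j=\frac1L\sum_tP_tP_t^\top$, with both sums over block $j$. Given the projections, the columns of $\Xi_j$ are independent with law $\mathcal N(0,s^2h\Lambda_j)$. The matrix $\Lambda_j$ is almost surely invertible because $L\ge m$. Hence $\Xi_j'=\Lambda_j^{-1/2}\Xi_j$ has independent $\mathcal N(0,s^2h)$ entries. It is independent of $\Lambda_j$ and of the batches, projections and noise of all other blocks. Using $|\sqrt x-1|\le|x-1|$ and Lemma~\ref{lem:gauss}, we get
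\begin{equation}\label{eq:white}
\frac{\E\norm{\Xi_j-\Xi_j'}^2}{h^2}\le\frac{s^2m}h\,\E\norm{\Lambda_j-I}^2=\frac{s^2m}h\cdot\frac{m(m+1)}{rL}\le4\alpha^3 .
\end{equation}

\textbf{The coupling.} Join the increments $\Xi_j'/s$ by independent Brownian bridges. This produces a Brownian motion with $s(\BM_{(j+1)h}-\BM_{jh})=\Xi_j'$. Let $\mathcal F_u$ be generated by $\BM$ up to time $u$ and by the randomness of all blocks $j$ with $(j+1)h\le u$. The blocks use independent randomness, so $\BM$ is a Brownian motion for this filtration.

We feed the rest of each block's movement into the drift of the \emph{next} interval. On $[jh,(j+1)h)$ let the drift equal $b^{(j)}$, where
\[
b^{(0)}=0,\qquad b^{(j+1)}=\frac{W_{(j+1)L}-W_{jL}-\Xi_j'}h=-\bar U_j+\frac{\Xi_j-\Xi_j'}h .
\]
This drift is adapted and has all moments. By \eqref{eq:move}, \eqref{eq:drift} and \eqref{eq:white}, we have $\norm{b^{(j)}+\nabla F(W_{jL})}_{L^2}\lesssim\alpha$ for $j\ge1$. In particular $\norm{b^{(j)}}_{L^2}\lesssim1$. Define $X$ by \eqref{eq:diff}. Induction on $j$ gives
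\[
X_u=W_{jL}-\big((j+1)h-u\big)b^{(j)}+s(\BM_u-\BM_{jh})\qquad\text{for }jh\le u\le(j+1)h .
\]
Consequently $\norm{X_u-W_{jL}}_{L^2}\lesssim h+sm\sqrt h\lesssim\alpha$.

It follows that $\norm{b_u+\nabla F(X_u)}_{L^2}\lesssim\alpha$ for $u\ge h$. On the first interval this norm is at most $1$, which contributes at most $1/J\le\alpha^2$ to $[b+\nabla F(X)]^2$. Lemma~\ref{lem:diffusion} now gives $[\nabla F(X)]\lesssim\alpha$. Finally, each iterate of block $j$ is within $O(\alpha)$ in $L^2$ of each $X_u$ in interval $j$. Smoothness then gives $\frac1T\sum_{t<T}\E\norm{\nabla F(W_t)}^2\lesssim\alpha^2$.
\end{proof}

\section{Convergence Analysis of the Two-Sided Algorithm}\label{app:two}
\begin{theorem}[Formal version of Theorem~\ref{th:informal}(iii)]\label{th:two}
Run Algorithm~\ref{alg:two} with $r=2k_\alpha+1$, $C=C_{r,\alpha}$ and $T_0=\lceil\alpha^{-2}\rceil$. If $N\ge C_{r,\alpha}\sqrt{k_\alpha m}/\alpha^2$, then its error is $O(\alpha^2)$ on every instance, with a universal constant.
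\end{theorem}
\begin{proof}
Write $k=k_\alpha$ and $\sigma=C/\mu$. The hypothesis gives $\sigma^2rm\le12\alpha^2$. Condition on $W_t$ and let $G=\nabla F(W_t)$. Let $U\in\R^{m\times k}$ hold the top $k$ left singular vectors of $G$, and put $G_\perp=G-UU^\top G$. Then $\norm{G_\perp}\le\alpha$. We can write $\tilde R=P^\top G+\mathcal E+\sigma Z$, where the clipping error $\mathcal E$ satisfies $\E\norm{\mathcal E}^2\le2\alpha^4/r$ by Lemma~\ref{lem:gauss}.

The matrix $\Omega=P^\top U$ has independent $\mathcal N(0,1/r)$ entries and is independent of $P^\top G_\perp$. Its pseudoinverse satisfies $\Omega^+\Omega=I_k$ almost surely. The mean of an inverse Wishart matrix gives $\E\norm{\Omega^+}^2=rk/(r-k-1)=r$ \citep[Proposition~10.1]{halko}. The rows of $U\Omega^+\tilde R$ lie in the span of $Q$, so
\[
\norm{G-GQQ^\top}\le\norm{G-U\Omega^+\tilde R}\le\norm{G_\perp}+\norm{\Omega^+P^\top G_\perp}+\sigma\norm{\Omega^+Z}+\norm{\Omega^+}\norm{\mathcal E}.
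\]
The second and third terms have mean squares $\norm{G_\perp}^2$ and $\sigma^2rm$. The left side is at most $1$, so we may truncate the last term at $1$. Its mean square is then at most $\E[\norm{\Omega^+}\norm{\mathcal E}]\le\sqrt2\,\alpha^2$. Hence $\E\norm{G-GQQ^\top}^2\lesssim\alpha^2$.

Clipping is inactive in line 6, and the noise there has mean square at most $rm/\mu^2\le12\alpha^2$. Thus $\hat G=\tilde YQ^\top$ satisfies $\E\norm{\hat G-G}^2\lesssim\alpha^2$. Smoothness gives
\[
F(W_t-\hat G)\le F(W_t)-\tfrac12\norm G^2+\tfrac12\norm{\hat G-G}^2 .
\]
Summing over $t$ bounds the error by $2/T_0+O(\alpha^2)$.
\end{proof}

\section{The Lower Bound for Arbitrary Post-Processing}\label{app:all}
For a vector $z$ and a unit vector $u$, define $\varrho(z)=\sqrt{1+\norm z^2}$ and $\ell_u(z)=\ip uz/\varrho(z)\in(-1,1)$. The gradients and Hessians of both functions are bounded by universal constants in every dimension.

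\begin{lemma}\label{lem:gadget}
If $\ell_u(z)\le1/2$ and $\kappa\ge3$, then $\norm{\nabla\varrho(z)-\kappa\nabla\ell_u(z)}\ge1/2$.
\end{lemma}
\begin{proof}
Let $p=\nabla\varrho=z/\varrho$ and $\ell=\ip up$. Then $\norm p^2=1-\varrho^{-2}$ and $\nabla\ell_u=(u-\ell p)/\varrho$. Hence $\ip p{\nabla\ell_u}=\ell/\varrho^3$ and $\norm{\nabla\ell_u}\ge\ip u{\nabla\ell_u}=(1-\ell^2)/\varrho$. The square of the norm in question is therefore at least
\[
\norm p^2-2\kappa\ell/\varrho^3+\kappa^2(1-\ell^2)^2/\varrho^2 .
\]
If $\ell<-1/2$, this is at least $\norm p^2\ge\ell^2>1/4$. If $|\ell|\le1/2$, it is at least $1+\varrho^{-2}(9\kappa^2/16-\kappa-1)\ge1$.
\end{proof}

Fix smooth nondecreasing functions $\psi$ and $\vartheta$. The function $\psi$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. The function $\vartheta$ equals $0$ on $(-\infty,1/8]$ and has derivative at least $1$ on $[1/4,1/2]$.

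The chain has vector variables $x_1,\dots,x_K,y$ and hidden unit vectors $v_1,\dots,v_K,u_1,\dots,u_K$. Write $\ell_j=\ell_{v_j}(x_j)$ and $\ell_j'=\ell_{u_j}(y)$, and adopt the convention $\psi(\ell_0)=1$. With $M'=3+3\sup\psi'$, define
\[
a_j=\psi(\ell_{j-1})\prod_{i=j}^K\big(1-\psi(\ell_i)\big),\qquad
q_j=M'\ell_j'+3\psi(\ell_j')\ell_j,\qquad
\Psi=\sum_{j=1}^Ka_jq_j,
\]
\[
\Phi=\varrho(y)+\sum_{j=1}^K\big(\varrho(x_j)-M\vartheta(\ell_j)\big)-\Psi .
\]
The weight $a_j$ selects the link that follows the last completed one. At that link, $v_j$ becomes visible only after $y$ has been aligned with $u_j$.

\begin{lemma}\label{lem:chain}
There are universal constants $M$ and $L_0$ such that, for all $K$ and all hidden vectors,
\[
\norm{\nabla^2\Phi}_{\rm op}\le L_0,\qquad\norm{\nabla_y\Phi}\le L_0,\qquad\norm{\nabla\Phi}\le L_0\sqrt K,\qquad\Phi(0)-\inf\Phi\le L_0K .
\]
Moreover, $\norm{\nabla\Phi}\ge1/2$ wherever $\ell_K\le1/8$.
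\end{lemma}
\begin{proof}
\textbf{Derivatives.} Put $\pi_i=\psi(\ell_i)$, and consider independent bits with means $\pi_1,\dots,\pi_K$, preceded by a one in position $0$. Then $a_j$ is the probability that the last one is in position $j-1$. In particular $\sum_ja_j\le1$. For fixed coefficients $w_j\in[-1,1]$, the function $A=\sum_jw_ja_j$ is multilinear in $\pi$. Bit $i$ matters only if all later bits vanish. For $i<l$, this gives
\[
|\partial_{\pi_i}A|\le2\prod_{p>i}(1-\pi_p),\qquad
|\partial_{\pi_i}\partial_{\pi_l}A|\le2\prod_{p>i,\,p\ne l}(1-\pi_p).
\]
We also have
\[
\sum_i\pi_i\prod_{p>i}(1-\pi_p)\le1,\qquad\sum_{i<l}\pi_i\pi_l\prod_{p>i,\,p\ne l}(1-\pi_p)\le1,
\]
because each sum adds the probabilities of disjoint events. Since $\psi\ge0$, we have $(\psi')^2\le2\psi\sup|\psi''|$. Now regard $A$ as a function of $(\ell_i)$. These bounds show that its gradient and the off-diagonal part of its Hessian have Frobenius norm $O(1)$. Each diagonal entry of the Hessian is $O(1)$. The $\ell_i$ depend on disjoint variables, so $A$ also has gradient and Hessian of operator norm $O(1)$ as a function of $(x_i)$.

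Each $q_j$ is $O(1)$, and so are its first two derivatives. In a unit direction $z$,
\[
\partial_z^2\Psi=\sum_ja_j\,\partial_z^2q_j+2\sum_j(\partial_zq_j)\,\partial_za_j+\sum_jq_j\,\partial_z^2a_j .
\]
The first sum is $O(1)$ because $\sum_j a_j\le1$. The other two are $O(1)$ by the bounds on $A$, with $w_j$ proportional to $\partial_zq_j$ or to $q_j$ at the given point. In the same way, $\Psi$ and $\nabla\Psi$ are $O(1)$, and $|\partial\Psi/\partial\ell_i|\le M_0$ for a universal $M_0$. Set $M=M_0+3$. The four bounds follow, since the remaining terms of $\Phi$ depend on disjoint variables and $\varrho\ge\varrho(0)$.

\textbf{Large gradient.} Suppose that some $\ell_i$ lies in $[1/4,1/2]$. Then $\nabla_{x_i}\Phi=\nabla\varrho(x_i)-\kappa\nabla\ell_i$ with $\kappa\ge M-M_0=3$, and Lemma~\ref{lem:gadget} applies.

Otherwise all the weights $a_i$ are locally constant. Let $j-1$ be the last index with $\ell_{j-1}>1/2$, or $0$ if there is none. Then $j\le K$, $\ell_j<1/4$ and $a_j=1$, and the other weights vanish. If $\ell_j'\le1/2$, apply Lemma~\ref{lem:gadget} to $\nabla_y\Phi$ with $\kappa=M'+3\psi'(\ell_j')\ell_j\ge3$. If $\ell_j'>1/2$, apply it to $\nabla_{x_j}\Phi$ with $\kappa=M\vartheta'(\ell_j)+3$.
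\end{proof}

For $j\le K$, define two truncations of the chain:
\begin{align*}
\Phi_j^0&=\varrho(y)+\sum_{i\le K}\varrho(x_i)-M\sum_{i<j}\vartheta(\ell_i)-\sum_{i<j}q_i\,\psi(\ell_{i-1})\prod_{i\le l<j}\big(1-\psi(\ell_l)\big),\\
\Phi_j&=\Phi_j^0-M'\psi(\ell_{j-1})\ell_j' .
\end{align*}
The function $\Phi_j^0$ involves only $(u_i,v_i)_{i<j}$, and $\Phi_j$ involves $u_j$ in addition. After enlarging $L_0$, we have $\norm{\nabla\Phi_j-\nabla\Phi_j^0}\le L_0$. Since $\psi$ and $\vartheta$ vanish with their derivatives up to their thresholds,
\begin{equation}\label{eq:zero}
\nabla\Phi=\nabla\Phi_j\quad\text{wherever }\ell_j'\le1/4\text{ and }\ell_i\le1/8\text{ for all }i\ge j .
\end{equation}

\begin{theorem}[Formal version of Theorem~\ref{th:informal}(iv)]\label{th:all}
There is a universal $c>0$ with the following property. Let $m\ge c^{-1}\alpha^{-2}\log(T/\alpha)$. For every profile and every $T$-step method with $N\le c\sqrt{k_\alpha m}/\alpha^2$, there is an instance on which the error is at least $c\alpha^2$.
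\end{theorem}
\begin{proof}
\textbf{The instance.} Let $K=\lfloor1/(4\alpha^2)\rfloor$, $k=\min\{k_\alpha,m-6\}$ and $p=\lfloor m/(2K)\rfloor$. Read $x_1,\dots,x_K\in\R^p$ from the top half of the first column of $W/\alpha$. Read $y$ from the bottom $\lfloor m/2\rfloor$ rows of its first $k$ columns. For small $c$, the dimension of $y$ is $d'\ge k_\alpha m/4$. Draw the hidden unit vectors independently and uniformly, and set
\[
F(W)=\frac{\alpha^2}{L_0}\,\Phi(x_1,\dots,x_K,y).
\]
Define $F_j$ and $F_j^0$ from $\Phi_j$ and $\Phi_j^0$ in the same way, and put $F_{K+1}=F$.

By Lemma~\ref{lem:chain}, $F$ is $1$-smooth, $\norm{\nabla F}\le\alpha\sqrt K\le1/2$, and the initial gap is at most $1/4$. The gradient has rank at most $k_\alpha$. It is within $\alpha$ of a matrix supported on one column, and $\alpha<e_j$ for $j<k_\alpha$. So the dataset of $F$ is an instance.

\textbf{A simulated run.} Treat the output as a last query $W_T$. Keep a counter $j$, initially $1$. When a query arrives, increase $j$ for as long as $j\le K$ and $\ell_j'>1/4$ at that query. Then answer from the dataset of $F_j$. Let $j_t$ be the counter after query $t$, and let $\mathcal A_j$ be the event that the counter ever exceeds $j$.

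Call the run \emph{lucky} if $\ell_i>1/8$ at some query $t$ for some $i\ge j_t$. As long as the counter is at most $i$, neither the answers nor the counter use $v_i$. By \eqref{eq:sphere} and the width condition, the run is lucky with probability at most $K(T+1)e^{-p/128}\le1/4$.

\textbf{Information for one link.} Fix $j\le K$. Let $\Pp_j$ be the law of the simulated run, modified to use $F_j^0$ whenever the counter exceeds $j$. The modification changes neither the probability of $\mathcal A_j$ nor that of $\{j_t=j\}$. Let $\Qq_j$ be the law of the run that uses $F_j^0$ whenever the counter is at least $j$. Both laws include the hidden vectors, the projections, the batches and the coins.

The two rules differ only when $j_t=j$, and then their gradients differ by at most $\alpha$. The projection $P_t$ is independent of $W_t$, $j_t$ and the hidden vectors. Lemmas~\ref{lem:kl} and~\ref{lem:decoy} therefore give
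\[
\KL(\Pp_j\|\Qq_j)\le8\alpha^2\sum_t\mu_t^2\,\Pp(j_t=j),\qquad\text{so}\qquad\sum_{j\le K}\KL(\Pp_j\|\Qq_j)\le8\alpha^2N^2 .
\]
Under $\Qq_j$ the queries are independent of $u_j$. By \eqref{eq:sphere} and the width condition, $\Qq_j(\mathcal A_j)\le(T+1)e^{-d'/32}\le e^{-d'/64}$. Applying \eqref{eq:dv} to $d'/64$ times the indicator of $\mathcal A_j$ gives
\[
\frac{d'}{64}\,\Pp(\mathcal A_j)\le\KL(\Pp_j\|\Qq_j)+\log2 .
\]
Since $\mathcal A_K\subseteq\mathcal A_j$, averaging over $j$ yields
\[
\Pp(\mathcal A_K)\le\frac{64}{d'}\Big(\frac{8\alpha^2N^2}K+1\Big)\le\frac14
\]
for small $c$. Here we used $K\ge1/(8\alpha^2)$ and $d'\ge k_\alpha m/4$.

\textbf{Conclusion.} With probability at least $1/2$, the simulated run is not lucky and $\mathcal A_K$ fails. On this event, \eqref{eq:zero} and induction on $t$ show that it coincides with the real run driven by the same randomness. Its output has $\ell_K\le1/8$, so $\norm{\nabla F(\hat W)}\ge\alpha/(2L_0)$ by Lemma~\ref{lem:chain}. The error averaged over the hidden vectors is at least $\alpha^2/(8L_0^2)$, and the same holds for some fixed choice of them.
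\end{proof}

\end{document}
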